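# FINITE LENGTH OF TRAJECTORIES OF THE CONTINUOUS PENALTY METHOD IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] replaced the subproblems of the exterior penalty method by a single gradient system whose penalty coefficient $\tau$ grows with time. His Theorem 1 treats smooth convex programs with the Slater condition and a nonempty compact solution set. It states that if $\dot\tau\ge\tau>0$, then trajectories are bounded and their limit points are solutions.

Later work gave convergence to a single solution. Attouch and Czarnecki [2] proved it under a summability condition on $\tau$. Attouch, Cabot and Czarnecki [3], extending an argument of Baillon and Cominetti [4], weakened that condition; in our setting theirs follows from $\int^\infty dt/\tau<\infty$. Rates for the function values are given in [5].

These results do not bound the distance travelled by the method. The gradient flow of a fixed convex function with a minimizer has finite length in finite dimension [6, 7], but the proof relies on a self-contraction property that is lost when $\tau$ varies. Moreover, a convex regularization path can have infinite length [8].

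We consider finite-dimensional convex programs with continuously differentiable data, the Slater condition and a nonempty, possibly unbounded, solution set. No curvature or Łojasiewicz assumption is made on the data. The main results are as follows.

1) Let $\tau(t)/t$ be nondecreasing, and let the loss function have a convex square root, as the quadratic loss does. Then all trajectories of all such programs have finite length **if and only if** $\int^\infty dt/\tau<\infty$.

2) For every loss function admitted in [1] and every nondecreasing $\tau$, the condition $\int^\infty dt/\sqrt{t\tau}<\infty$ suffices. Thus, under the hypotheses of Theorem 1 of [1], every trajectory has finite length.

3) For the quadratic loss, the second condition is sharp as a lower bound on $\tau$. In particular, enlarging the penalty coefficient can destroy finite length.

## Statement of Problem and Some Definitions

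The problem is

$$\text{minimize } F(x),\qquad x\in X=\{x\in E_n \mid g(x)=0,\ h(x)\le 0\}.\tag{1}$$

Here $E_n$ is Euclidean space with scalar product $(\cdot,\cdot)$, the functions $F$ and $h^i$ are convex and continuously differentiable, and $g$ is affine. The solution set $X_*$ is assumed nonempty, and we subtract a constant so that $F=0$ on $X_*$. The distance from $x$ to a set $M$ is $\rho(x,M)$.

The Slater condition means that $g(\hat x)=0$ and $h(\hat x)<0$ for some $\hat x$. It implies the existence of a Kuhn–Tucker vector $\lambda=(\lambda_g,\lambda_h)$, that is,

$$\lambda_h\ge0,\qquad F(x)+(\lambda_g,g(x))+(\lambda_h,h(x))\ge0\quad\text{for all }x.$$

As in [1], the loss function $\Psi$ is twice differentiable on $[0,\infty)$, and

$$\Psi(0)=\Psi'(0)=0,\qquad \Psi''\ge\mu>0.\tag{2}$$

Put

$$S(x)=\sum_i\Psi(|g^i(x)|)+\sum_i\Psi(h^i_+(x)),\qquad P(x,\tau)=F(x)+\tau S(x).$$

**Definition.** A *schedule* is a positive, nondecreasing, locally absolutely continuous function $\tau$ on $[1,\infty)$.

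Starting the clock at $t=1$, we study the system

$$\dot x=-P_x(x,\tau(t)),\qquad x(1)=x_0.\tag{3}$$

**Definition.** The *length* of the trajectory up to time $T$ is $\ell(T)=\int_1^T|\dot x|\,dt$.

Three conditions on the schedule will be used:

$$\tau(t)/t\ \text{ is nondecreasing},\tag{4}$$

$$V=\int_1^\infty\frac{dt}{\tau(t)}<\infty,\tag{5}$$

$$\int_1^\infty\frac{dt}{\sqrt{t\,\tau(t)}}<\infty.\tag{6}$$

The inequality $\dot\tau\ge\tau$ implies all three.

We write $v=1/\tau$ and $\varphi(t)=P(x(t),\tau(t))$. A time used as a subscript denotes evaluation, as in $v_r=v(r)$. Finally, put

$$I_j=[2^j,2^{j+1}],\qquad \ell_j=\int_{I_j}|\dot x|\,dt,\qquad \alpha_j=2^jv(2^j).$$

By monotonicity of $\tau$, condition (6) gives $\sum\sqrt{\alpha_j}<\infty$, and hence (5).

## Exterior Point Technique

We begin with a known estimate. Inequality (7) is Lemma 1 of [1], where it is credited to Eremin and Skarin.

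**Lemma 1.** *Let $\lambda$ be a Kuhn–Tucker vector and $\gamma=|\lambda|^2/2\mu$. Then*

$$P(x,\tau)\ge-\gamma/\tau\qquad\text{for all }x\text{ and all }\tau>0.\tag{7}$$

*Assume (5). Let $z$ be the solution nearest to $x_0$, and put $D^2=\rho^2(x_0,X_*)+2\gamma V$. Then*

$$|x(t)-z|^2+2\int_1^t(\varphi+\gamma v)\,ds\le D^2.\tag{8}$$

*Proof.* The definition of $\lambda$ and the bound $\Psi(y)\ge\mu y^2/2$ give (7) by completing the square. Convexity gives $\frac{d}{dt}|x-z|^2\le-2\varphi$, and (8) follows. ∎

The same differential inequality shows that solutions of (3) exist for all $t\ge1$, even without (5). They are unique because $P_x$ is monotone in $x$.

**Theorem 1.** *Let the Slater condition hold. Assume one of the following:*

*(a) $\sqrt\Psi$ is convex, and the schedule satisfies (4) and (5);*

*(b) the schedule satisfies (6).*

*Then every trajectory of (3) has finite length and converges to a point of $X_*$.*

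When the schedule grows at most polynomially in the following sense, the bound becomes uniform.

**Theorem 2.** *Assume (a), and let $\tau(2t)\le K\tau(t)$ for all $t$. Instead of the Slater condition, assume only that a Kuhn–Tucker vector $\lambda$ exists. Then the trajectory converges to a point of $X_*$, and*

$$\int_1^\infty|\dot x|\,dt\le C(n,K)\left[\rho^2(x_0,X_*)+\frac{|\lambda|^2}{\mu}\int_1^\infty\frac{dt}{\tau}\right]^{1/2}.$$

The proofs occupy the next two sections. We add a coordinate to the trajectory that makes it nearly self-contracted, sum the diameters of its pieces over the intervals $I_j$, and then bound the length of each piece. We assume $D>0$, since otherwise the trajectory is constant.

## Auxiliary Estimates

The first lemma is a perturbed form of the length bound for self-contracted curves. Its proof uses the width argument of [6, 7], with Carathéodory's theorem and a finite net as in [9].

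**Lemma 2.** *Let $Y_0,\dots,Y_N\in E_d$ and $\omega_0\le\dots\le\omega_N$. Suppose that for all $i<j<k$,*

$$(Y_j-Y_i,Y_k-Y_i)\ge\tfrac12|Y_j-Y_i|^2-\big(|Y_j-Y_i|+\omega_j-\omega_i\big)(\omega_k-\omega_i).\tag{9}$$

*Then $\sum_i|Y_{i+1}-Y_i|\le C(d)\,\big(\operatorname{diam}\{Y_i\}+\omega_N-\omega_0\big)$.*

*Proof.* Put $A=2(d+2)$ and $Z_i=(Y_i,A\omega_i)\in E_{d+1}$. For $i<j\le k$, the vectors $a=Z_j-Z_i$ and $b=Z_k-Z_i$ satisfy

$$(a,b)\ge\tfrac12|a|^2-|a||b|/A.$$

Fix $i$ with $Z_{i+1}\ne Z_i$. It follows that $|Z_k-Z_i|\ge|Z_{i+1}-Z_i|/3$ for $k>i$. It also follows that the unit vectors $e_k$ along $Z_k-Z_i$ have pairwise products at least $-1/A$.

Let $q$ be the point of least norm in their convex hull. It is a convex combination of at most $d+2$ of them, so

$$|q|^2\ge\frac1{d+2}-\frac1A=\frac1A.$$

Also $(q,e_k)\ge|q|^2$ for all $k>i$. Let $\Xi$ be a fixed finite $\delta$-net of the unit sphere, where $\delta=1/(2\sqrt A)$. Some $\xi\in\Xi$ then satisfies $(\xi,e_k)\ge\delta$ for all $k>i$.

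Consider

$$W_i=\sum_{\xi\in\Xi}\min_{k\ge i}(\xi,Z_k).$$

Each term is nondecreasing in $i$, and we have shown that $W_{i+1}-W_i\ge\delta|Z_{i+1}-Z_i|/3$. Since $W_N-W_0\le|\Xi|\operatorname{diam}\{Z_i\}$, the lemma follows. ∎

In Lemmas 3–6 we assume that a Kuhn–Tucker vector exists and that (a) or (b) holds.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are a continuous nonincreasing function $m$ with values in $[-\gamma,0]$, and a nondecreasing locally absolutely continuous function $w$ with $w(1)=0$, having the following properties.*

*The function $G=\varphi-mv$ is nonnegative. For almost every $r$ and all $s\ge r$, the curve $Y=(x,w)$ satisfies*

$$(\dot Y_r,Y_s-Y_r)\ge\varphi_r-\varphi_s-m_r(v_r-v_s)\ge G_r-G_s.\tag{10}$$

*There is a constant $W_\varepsilon$ such that*

$$w(T)\le W_\varepsilon+\varepsilon\ell(T)\qquad\text{for all }T.\tag{11}$$

*In case (a) one can take $W_\varepsilon=C(\varepsilon)D$.*

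*Proof.* The second inequality in (10) follows from $m_s\le m_r$.

*Case (b).* Take $m=-\gamma$. Since $P$ is convex in $x$ and nondecreasing in $\tau$,

$$(\dot x_r,x_s-x_r)\ge\varphi_r-\varphi_s.$$

Let $c(t)=\sqrt{v(t)/t}$ and $\dot w=c+\gamma|\dot v|/c$. As $c$ is nonincreasing, $\dot w_r(w_s-w_r)\ge\gamma(v_r-v_s)$, which proves (10). Integration by parts gives

$$\int_1^\infty\frac{|\dot v|}{c}\,dt\le2\sqrt{v(1)}+\int_1^\infty c\,dt.$$

Hence $w$ is bounded, by (6).

*Case (a).* Put

$$m(t)=\min\Big\{0,\ \min_{1\le u\le t}\tau_u\varphi_u\Big\}.$$

Then $G\ge0$, and $m\ge-\gamma$ by (7).

The function $y^2/v$ is jointly convex, and it is nondecreasing in $y\ge0$. Since $\sqrt\Psi$ is convex and nondecreasing, $F(x)+S(x)/v$ is jointly convex in $(x,v)$. Its derivative in $v$ at time $r$ is $q_r=-\tau_r^2S(x_r)\le0$. Thus, for times $r,s$ in either order,

$$(\dot x_r,x_s-x_r)\ge\varphi_r-\varphi_s-q_r(v_r-v_s).\tag{12}$$

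We first apply (12) to an earlier time in order to bound $q_r-m_r$. Choose $\delta\in(0,1/2]$ with $8\delta(1+\ln(1/\delta))\le\varepsilon^2$. Let $\nu$ be the measure on $[1,\infty)$ with $\nu([1,t])=-m(t)$; its mass is at most $\gamma$. Define the nondecreasing functions

$$A(r)=\int_{[1,r]}\tau\,d\nu,\qquad B(r)=\int_1^r\min(\tau_t,\delta\tau_r)\,|\dot x_t|\,dt.$$

We claim that

$$q_r-m_r\le\frac{2}{\delta}\,v_rA(r)+2|\dot x_r|B(r).\tag{13}$$

Let $m^-$ be the least of $0$ and the numbers $\tau_u\varphi_u$ with $\tau_u\le\delta\tau_r$. Then

$$0\le m^--m_r=\nu\{u\le r\mid\tau_u>\delta\tau_r\}\le v_rA(r)/\delta.$$

If $m^-=0$, the claim follows from $q_r\le0$. Otherwise $\varphi_u=m^-v_u$ for some $u$ with $\tau_u\le\delta\tau_r$. Using (12) with $s=u$ and the bound $\varphi_r\ge m_rv_r$, we obtain

$$(q_r-m_r)(v_u-v_r)\le(m^--m_r)v_u+|\dot x_r|\,|x_u-x_r|.$$

Here $v_u-v_r\ge v_u/2$ and $\tau_u|x_u-x_r|\le B(r)$. This proves (13).

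Now put $c=D/V$ and

$$\dot w=cv+\frac\varepsilon2|\dot x|+\Big(\frac{2A}{c\delta}+\frac{4B}{\varepsilon}\Big)|\dot v|.$$

For $s\ge r$, inequality (13) and the monotonicity of $A$ and $B$ give

$$(q_r-m_r)(v_r-v_s)\le\frac2\delta v_r\int_r^sA|\dot v|\,dt+2|\dot x_r|\int_r^sB|\dot v|\,dt\le\dot w_r(w_s-w_r).$$

Together with (12), this proves (10).

By Fubini's theorem, $\int_1^\infty A|\dot v|\,dt\le\gamma$, and

$$\int_1^TB|\dot v|\,dt\le\int_1^T|\dot x_t|\int_{\tau_t}^\infty\frac{\min(\tau_t,\delta\sigma)}{\sigma^2}\,d\sigma\,dt=\delta\Big(1+\ln\frac1\delta\Big)\ell(T).$$

Since $2\gamma V\le D^2$, we obtain (11) with $W_\varepsilon=(1+1/\delta)D$. ∎

Let $u_j$ minimize $G$ on $I_j$, and put

$$b_j=\big(2^jG(u_j)\big)^{1/2},\qquad R_j=\operatorname{diam}Y(I_j),\qquad \Delta_N=2D+w(2^{N+1}).$$

Since $G\le\varphi+\gamma v$, inequality (8) gives $b_j\le D$. It also gives $\operatorname{diam}Y([1,2^{N+1}])\le\Delta_N$.

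In the next two lemmas, $C$ denotes constants that depend only on $n$. In particular, they do not depend on $\varepsilon$.

**Lemma 4.** *For every $N$, we have $\sum_{j=0}^N(R_j+b_j)\le C\Delta_N$.*

*Proof.* Denote the sum by $\Sigma$, and put $Z_j=Y(u_j)$. Integrating (10), we find that for $r\le s\le u_k$,

$$|Y_s-Z_k|^2+2\int_r^sG\,dt\le|Y_r-Z_k|^2+2s\,2^{-k}b_k^2.\tag{14}$$

Fix an integer $M\ge2$. Let $i<j<k\le N$ be congruent modulo $M$. With $r=u_i$ and $s=u_j$, inequality (14) yields

$$(Z_j-Z_i,Z_k-Z_i)\ge\tfrac12|Z_j-Z_i|^2-2\cdot2^{j-k}b_k^2.$$

Define

$$c_j=2\sum_{k=j+M}^N2^{(j-k)/2}b_k,\qquad \omega_j=\sum_{l\le j}c_l.$$

The error term above is at most $c_j^2\le(\omega_j-\omega_i)(\omega_k-\omega_i)$. Also $\omega_N\le7\cdot2^{-M/2}\Sigma$. Applying Lemma 2 to each residue class gives

$$\sum_{j\le N-M}|Z_{j+M}-Z_j|\le CM\big(\Delta_N+2^{-M/2}\Sigma\big).$$

Next apply (14) with $r=u_j$, $s\in I_{j+1}$ and $k=j+M$. Since $\int_{I_{j+1}}G\,dt\ge b_{j+1}^2$, we obtain

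$$R_{j+1}+b_{j+1}\le3\big(|Z_{j+M}-Z_j|+3\cdot2^{-M/2}b_{j+M}\big).$$

At most $M$ terms of $\Sigma$ are not covered by this estimate, and each is at most $2\Delta_N$. Hence

$$\Sigma\le CM\big(\Delta_N+2^{-M/2}\Sigma\big).$$

It remains to choose $M$ so that $CM2^{-M/2}\le1/2$. ∎

**Lemma 5.** *In case (a), for every $j\ge0$,*

$$\ell_j\le C\,(R_j+R_{j+1}+R_{j+2}+b_{j+2})\,\ln\frac{\tau(2^{j+1})}{\tau(2^j)}.$$

*Proof.* Put $p=u_{j+2}$, $b=b_{j+2}$ and $R=R_j+R_{j+1}+R_{j+2}$. For $s\in I_j$ we have $|x_s-x_p|\le R$, and $v_p\le v_s/2$ by (4). For $s\le s'$ in $I_j$, put

$$\theta(s,s')=\frac{v_s-v_{s'}}{v_s-v_p}\le2\ln\frac{\tau_{s'}}{\tau_s}.$$

Then $0\le\theta\le1$ and $v_{s'}=(1-\theta)v_s+\theta v_p$.

We show that (9) holds for $Y$ at any three times $r<s<t$ of $I_j$, with

$$\omega_s=w_s+2^{-j}bs+(8R+b)\ln\tau_s.$$

Fix $r$ and $t$. Let $u\in[r,t]$ minimize the slope $(\varphi_s-\varphi_p)/(v_s-v_p)$ over $s\in[r,t]$.

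*Times $s\in[u,t]$.* Put $\theta=\theta(u,s)$ and $y_s=(1-\theta)x_u+\theta x_p$. Joint convexity and the choice of $u$ give

$$P(y_s,\tau_s)\le(1-\theta)\varphi_u+\theta\varphi_p\le\varphi_s.$$

Hence $(\dot x_s,x_s-y_s)\le0$, and so $\frac d{ds}|x_s-y_s|\le|\dot y_s|$ almost everywhere. It follows that

$$|x_s-x_u|\le2\theta R\le4R\ln(\tau_t/\tau_r).$$

Consequently,

$$|Y_t-Y_s|\le\omega_t-\omega_r\qquad(u\le s\le t).\tag{15}$$

Writing $Y_t-Y_r=(Y_s-Y_r)+(Y_t-Y_s)$, we obtain (9) for these $s$.

*Times $s\in[r,u]$.* Put $\theta=\theta(s,u)$. The choice of $u$ gives $\varphi_u\le(1-\theta)\varphi_s+\theta\varphi_p$. Since $m_p\le m_s$ and $G_s\ge0$,

$$\varphi_u-m_sv_u\le G_s+\theta G_p.$$

The first inequality in (10) now gives, for almost every such $s$,

$$(\dot Y_s,Y_u-Y_s)\ge-\theta G_p\ge-2^{-j}b^2\ln(\tau_t/\tau_r).$$

Integration from $r$ to $s$ yields

$$(Y_s-Y_r,Y_u-Y_r)\ge\tfrac12|Y_s-Y_r|^2-(\omega_s-\omega_r)(\omega_t-\omega_r).$$

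By (15), replacing $Y_u$ with $Y_t$ costs at most $|Y_s-Y_r|(\omega_t-\omega_r)$. Thus (9) holds again.

Apply Lemma 2 to all partitions of $I_j$. The result follows because $w$ increases by at most $R_j$ on $I_j$, and $\tau(2^{j+1})\ge2\tau(2^j)$. ∎

The last lemma handles intervals on which $\tau$ grows by a large factor. It uses the classical error bound of Robinson [10] and a truncation of the penalty of Huber type.

**Lemma 6.** *Let the Slater condition hold. There are a constant $\Lambda$ and a summable sequence $f_j\ge0$, both independent of $\varepsilon$, such that*

$$\ell_j\le f_j+2b_{j-1}+2\Lambda\sqrt{\alpha_{j-1}}\qquad(j\ge1).$$

*Proof.* We work in the ball $|x-z|\le D$, on which $|F_x|\le L$ for some $L>0$.

There is a $\kappa>0$ with $\rho(x,X)\le\kappa\sqrt{S(x)}$ on this ball. Indeed, let $x'$ be the projection of $x$ on $\{g=0\}$. Both $|x-x'|$ and $\eta=\max_ih^i_+(x')$ are $O(\sqrt{S(x)})$. If $h^i(\hat x)\le-\sigma<0$ for all $i$, then $(\sigma x'+\eta\hat x)/(\sigma+\eta)\in X$.

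The projection of $x$ on $X$ lies in the same ball. Comparison with this point gives

$$|S_x|\ge\sqrt S/\kappa,\qquad F\ge-\kappa L\sqrt S.$$

Put $\Lambda=2\kappa L$. Let $\Theta(y)=y$ for $y\le\Lambda^2$, and $\Theta(y)=2\Lambda\sqrt y-\Lambda^2$ otherwise. The continuously differentiable function

$$Q(x,\tau)=F(x)+\Theta(\tau^2S(x))/\tau$$

satisfies

$$-\Lambda^2/\tau\le Q\le P,\qquad \partial Q/\partial\tau\le\Lambda^2/\tau^2.$$

If $\tau^2S\le\Lambda^2$, then $Q_x=P_x$. Otherwise each of $Q_x$ and $P_x$ is the sum of $F_x$ and a positive multiple of $S_x$ of norm at least $2L$. In that case they make an angle of at most $\pi/3$, and $|Q_x|\ge L$. Therefore, along the trajectory,

$$\frac{dQ}{dt}\le-\min\big(|\dot x|^2,\tfrac12L|\dot x|\big)+\Lambda^2|\dot v|.$$

Integration gives

$$\int_u^\infty\min\big(|\dot x|^2,\tfrac12L|\dot x|\big)\,dt\le\varphi_u+\Lambda^2v_u.$$

Let $f_j$ be the length travelled in $I_j$ at speed greater than $L/2$. Taking $u=1$ shows that $\sum f_j<\infty$. For the rest of $I_j$, take $u=u_{j-1}$ and use $\varphi\le G$. The Cauchy–Schwarz inequality bounds the remaining length by $(2b_{j-1}^2+2\Lambda^2\alpha_{j-1})^{1/2}$. ∎

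## Proof of Theorems 1 and 2

*Proof of Theorem 1.* In case (b), let $J$ be the set of all $j\ge1$. In case (a), let $J$ consist of those $j\ge1$ with $\tau(2^{j+1})>4\tau(2^j)$. In both cases

$$\sum_{j\in J}\sqrt{\alpha_{j-1}}<\infty.$$

In case (b) this follows from (6). In case (a) it holds because $\alpha_j$ is nonincreasing and $\alpha_{j+1}<\alpha_j/2$ for $j\in J$.

Estimate $\ell_j$, for $1\le j\le N-2$, by Lemma 6 if $j\in J$ and by Lemma 5 otherwise. The terms $\ell_{N-1}$ and $\ell_N$ are bounded uniformly in $N$, by Lemma 6 and $b_j\le D$. Lemma 4 and (11) then give

$$\ell(2^{N+1})\le C_1+C\big(2D+W_\varepsilon+\varepsilon\ell(2^{N+1})\big).$$

Here $C$ depends only on $n$, and $C_1$ is independent of $N$ and $\varepsilon$. Choosing $\varepsilon$ with $C\varepsilon\le1/2$ shows that the length is finite.

Hence $x(t)$ has a limit $\bar x$. By (8), $\varphi(t_k)\to0$ along some sequence $t_k\to\infty$. Since $\tau\to\infty$, this forces $S(\bar x)=0$ and $F(\bar x)\le0$. Thus $\bar x\in X_*$. ∎

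*Proof of Theorem 2.* Put $\psi=\varphi+2\gamma v$. Inequality (7), applied with $\tau/2$, gives $\tau S\le2\psi$. Since $\dot\varphi=-|\dot x|^2+\dot\tau S$, it follows that

$$\frac d{dt}(v^2\psi)\le-v^2|\dot x|^2.$$

By (8), $\int_1^\infty\psi\,dt\le D^2$. So for $j\ge1$ there is a $u\in I_{j-1}$ with $\psi_u\le2^{1-j}D^2$. Then $\int_{I_j}|\dot x|^2dt\le K^4\psi_u$, and therefore $\ell_j\le\sqrt2K^2D$.

Use this bound for $j=N-1,N$, and use Lemma 5 for all $j\le N-2$. By Lemmas 3 and 4,

$$\ell(2^{N+1})\le3K^2D+C\ln K\,\big(2D+C(\varepsilon)D+\varepsilon\ell(2^{N+1})\big).$$

A choice of $\varepsilon$ depending only on $n$ and $K$ gives the estimate. The limit is optimal as before. ∎

## Necessity of the Growth Conditions

Both constructions use the convex continuously differentiable function $\chi$ defined by

$$\chi(0)=0,\qquad \chi'(s)=\min(1,s_+).$$

From now on $u,z,y$ denote coordinates. The only constraint is $y\le0$, so the Slater condition holds.

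**Theorem 3.** *Let $\Psi$ satisfy (2). Let the schedule satisfy (4), with $\int_1^\infty dt/\tau=\infty$. Then there is a problem (1) in $E_2$, with the single constraint $y\le0$ and a unique solution, for which every trajectory of (3) has infinite length.*

*Proof.* Choose $\mu'\ge\mu$ with $\Psi'(y)\le\mu'y$ on $[0,1]$. For $k\ge0$, put

$$t_k=(128\mu'/\mu)^k,\qquad y_k=\frac{v(4t_k)}{16\mu'},\qquad A_k=\sum_{i\le k}t_iy_i.$$

The sequence $t_ky_k$ is nonincreasing by (4), and $A_k\to\infty$ because $\int v\,dt=\infty$. Put

$$r_k=\frac{t_ky_k}{A_k},\qquad \eta_k=\frac{c\,r_k}{A_k},\qquad f_k=\frac{c\,y_k}{A_k}.$$

Then $r_k$ decreases to zero. By the Abel–Dini theorem, $\sum r_k=\infty$ and $\sum\eta_k<\infty$. Fix $c\in(0,1]$ so that $\sum\eta_k\le1/2$. Note that $f_{k+1}\le f_k/128$.

Define

$$F(u,y)=-y+\sum_k\eta_ky_k\,\chi\Big(\frac y{y_k}+\frac{(-1)^ku}{r_k}-2\Big).$$

The series of gradients converges uniformly, so $F$ is convex and continuously differentiable. On $\{y\le0\}$ it is nonnegative and vanishes only at the origin.

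Along any trajectory,

$$\tfrac12-\tau\Psi'(y_+)\le\dot y\le1-\mu\tau y_+.$$

For large $t$ we have $\dot y\ge1/4$ whenever $y\le v/(4\mu')$. Hence eventually $y\ge v/(4\mu')$. The upper inequality shows that $y$ is bounded above, and that for large $s$ and $t\ge2s$,

$$y(t)\le v(s)/\mu+O(e^{-\mu\tau(s)s})\le2v(s)/\mu.$$

By (4), for all large $k$ we therefore have

$$4y_k\le y(t)\le y_{k-1}\qquad\text{on }J_k=[2t_k,4t_k].$$

Suppose that $t\in J_k$ and $(-1)^ku\ge-r_k$. Then $\chi'=1$ in the $k$-th term of $F$. The earlier terms of opposite parity vanish, while those of the same parity push $u$ in the same direction as the $k$-th. Consequently

$$(-1)^k\dot u\le-f_k+\sum_{i>k}f_i\le-f_k/2.$$

So either $(-1)^ku<-r_k$ somewhere in $J_k$, or $u$ travels at least $f_kt_k=cr_k$ in $J_k$. Applying this to $k$ and $k+1$, we see that the length on $[2t_k,4t_{k+1}]$ is at least $cr_{k+1}$. No time lies in more than two of these intervals, and $\sum r_k=\infty$. ∎

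Theorems 1(a) and 3 prove statement 1) of the Introduction. The next theorem proves statement 3).

**Theorem 4.** *Let $\Psi(y)=y^2/2$. Let $\tau_0$ be a schedule that satisfies (4) but not (6). Then there are a schedule $\tau\ge\tau_0$ and a problem (1) in $E_3$, with the single constraint $y\le0$ and a nonempty solution set, for which some trajectory of (3) has infinite length.*

*Proof.* The trajectory will consist of blocks. In each block, a short burst of growth of $\tau$ makes $u$ oscillate, and a drift in $z$ then switches the block off. We construct everything on an interval $[t_0,\infty)$. Translating it to $[1,\infty)$ preserves $\tau\ge\tau_0$.

*Parameters.* We shall choose integers $N_j\ge4$ with $N_j\le N_{j+1}\le N_j+1$. Put

$$Q_j=100^{N_j},\qquad t_0=Q_0,\qquad t_{j+1}=Q_jt_j,$$

$$\sigma_j=\tau_0(2t_{j+1}),\qquad r_j=Q_j^{-1}\sqrt{t_j/\sigma_j},\qquad d_j=\sqrt{60N_j}\,r_j.$$

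Take $N_0$ so large that $\sigma_0\ge1$. We have $t_j\ge Q_j$. By (4), the sequences $r_j$ and $d_j$ are nonincreasing, and

$$\sigma_{j+1}\ge Q_{j+1}\sigma_j,\qquad \sigma_{j+1}r_{j+1}\ge(Q_j/10)\,\sigma_jr_j.\tag{16}$$

If $N_j$ were eventually constant, the failure of (6) would make $\sum r_j$ diverge. We can therefore keep $N_j=N$ until the sum of $Nr_j$ over these indices first exceeds $1/N$, and then increase $N$ by one. Since $r_j=O(Q_j^{-1})$, this gives

$$\sum_jN_jr_j=\infty,\qquad \sum_jd_j<\infty.\tag{17}$$

Let $\beta(t)$ equal $24d_j/t_j$ on $[t_j,3t_j/2]$ and $24d_{j+1}/t_{j+1}$ on $[2t_j,t_{j+1}]$, and let it be linear in between. It is continuous and nonincreasing, and it tends to zero. Its integral over $[t_j,t_{j+1}]$ lies between $12d_j$ and $48d_j$.

*One block.* On $[t_j,t_{j+1}]$ we omit the index $j$ from $N,r,d,\sigma$. The block begins with $N$ consecutive stages, of durations

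$$T_i=3^{-i}t_j/24\ge4,\qquad i=1,\dots,N.$$

Their total duration is at most $t_j/48$.

Start with $\tau(t_0)=\sigma_0$. During the first quarter of stage $i$, raise $\tau$ linearly to $\tau_i=24^i\sigma$. At all other times keep it constant. By (16) this defines a nondecreasing function, and $\tau\ge\tau_0$ by the choice of $\sigma_j$.

Start the trajectory at $(u,z,y)=(0,0,1/\sigma_0)$, and let $(u_j,z_j)$ be the value of $(u,z)$ at time $t_j$. Put

$$U=\frac{u-u_j}{r},\qquad Z=\frac{z-z_j}{d},\qquad f_i=\frac{20r}{T_i},$$

$$\Phi_j=r\sum_{i=1}^Nf_i\,\chi\big(4-(-1)^iU-Z-\tau_iy/3\big).$$

Since $f_{i+1}=3f_i$,

$$0\le-\partial\Phi_j/\partial y\le240\,(72/10^4)^N\le1,$$

and $\sup|\nabla\Phi_j|\to0$ as $j\to\infty$. Continue the trajectory over the block by

$$(\dot u,\dot z,\dot y)=(0,\ \beta(t),\ 1-\tau y)-\nabla\Phi_j.\tag{18}$$

Then $1-\tau y\le\dot y\le2-\tau y$. Hence $1/\tau\le y\le2$ at all times. In the second half of stage $i$,

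$$y\le2/\tau_i+2e^{-\tau_i}\le3/\tau_i.$$

The coordinate $Z$ increases from $0$. Terms that push $U$ outward vanish when $|U|\ge4$, so $|U|\le4$ throughout the block. All terms then vanish when $Z\ge8$, and it follows that $12\le Z(t_{j+1})\le56$.

During stage $i$, the terms with index greater than $i$ vanish, because $\tau_{i+1}y/3\ge8$. Thus $\Phi_j$ raises $Z$ by at most $30r^2/d^2=1/(2N)$ in each stage. The drift $\beta$ adds at most $1/2$ over all stages. Therefore $Z\le1$ during all $N$ stages.

In the second half of stage $i$, as long as $(-1)^iU\le1$, we have $\chi'=1$ in the $i$-th term. Hence $(-1)^i\dot U\ge f_i/(2r)$. As $f_iT_i/(4r)=5$, the quantity $(-1)^iU$ is at least $1$ at some time in this stage. So the block has length at least $2(N-1)r$, and by (17) the total length is infinite.

*Different blocks do not interact.* We check that $\Phi_j$ vanishes on the trajectory in every block $k\ne j$. The variables $U,Z$ and the numbers $\tau_i$ refer to block $j$.

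For $k>j$, put $s=(r_j+\dots+r_{k-1})/r_j\ge1$. Then $|U|\le8s$. Also $Z\ge12s$, since $d_i/r_i$ is nondecreasing in $i$. Hence every argument of $\chi$ is nonpositive.

For $k<j$, put $s=(j-k)r_k/r_j\ge1$. Then $|U|\le8s$ and $-Z\le56s$. On the other hand, (16) gives

$$\frac{\tau_iy}{3}\ge\frac{8\sigma_j}{24^{N_k}\sigma_k}\ge0.8\Big(\frac{100}{24}\Big)^{N_k}s\ge68s.$$

Again every argument is nonpositive.

*The objective function.* We combine the $\Phi_j$ by the standard smooth norm on null sequences, usually attributed to Kuiper. With $\Theta(s)=(2s-1)_+^2$, put

$$\Phi=\inf\Big\{\xi>0\ \Big|\ \sum_j\Theta(\Phi_j/\xi)\le1\Big\}.$$

This function is convex, and $\sup_j\Phi_j\le\Phi\le2\sup_j\Phi_j$. The $\Phi_j$ tend to zero locally uniformly, because their gradients tend to zero uniformly and they vanish at the initial point for $j\ge1$.

Near a point where $\Phi>0$, only finitely many terms are involved. The implicit function theorem shows that $\Phi$ is continuously differentiable there, with

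$$\nabla\Phi=\sum_jc_j\nabla\Phi_j,\qquad c_j\ge0,\qquad \sum_jc_j\le2.$$

If only $\Phi_j$ is positive at the point, then $\nabla\Phi=\nabla\Phi_j$. At a zero of $\Phi$, the continuous function $\sup_j|\nabla\Phi_j|$ vanishes. Hence $\Phi$ is continuously differentiable everywhere, and $\nabla\Phi=\nabla\Phi_j$ along block $j$.

By (17), $z(t)$ increases strictly to a finite limit $z_\infty$, and $u(t)$ has a limit $u_\infty$. Define a convex continuously differentiable function $f$ by $f'(z(t))=-\beta(t)$, extending $f'$ by the constant $-\beta(t_0)$ for $z\le0$ and by zero for $z\ge z_\infty$. Put

$$F=-y+f(z)+\Phi.$$

Since $y>0$ along the constructed curve, (18) shows that it is a trajectory of (3). All $\Phi_j$ vanish at its limit $(u_\infty,z_\infty,0)$, so this point minimizes $F$ on $\{y\le0\}$. ∎

As an illustration, take the quadratic loss and

$$\tau(t)=t\,(1+\ln t)^p,\qquad p\ge0.$$

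This schedule gives finite length on all problems (1) with the Slater condition exactly when $p>1$. All schedules lying above it do so exactly when $p>2$. In particular, condition (4) cannot be dropped from Theorem 1(a). For an individual schedule that violates both (4) and (6), we do not have a criterion.
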